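\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}

\begin{document}

\title{On the Price of Hard Constraints in Graph-based Semi-supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based semi-supervised learning either forces the estimated scores to match the observed responses (the hard criterion) or penalizes the mismatch (the soft criterion). Du, Zhao and Wang proved that the hard criterion is consistent when unlabeled data are scarce, and asked how the two criteria compare when unlabeled data dominate. In that regime the usual graphs produce spikes at the labeled points, and much work has gone into removing them.

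We make the comparison for arbitrary graphs built from the inputs alone, and prove two results: 1) If the hard criterion has no spikes and the responses are noisy, its mean squared error $\Risk_n$ with $n$ labels and unlimited unlabeled data satisfies $\sum_n\Risk_n/n=\infty$. This holds for every input distribution and every choice of weights, and also for directed graphs, powers of the Laplacian and kernel norms. 2) Apart from the minimax bound, this is the only obstruction: every nonincreasing rate compatible with both is attained on a graph without spikes. One such graph has no tuning parameter, and on it the hard criterion is consistent for every distribution, uniformly in the number of unlabeled points.

On this last graph the hard criterion learns H\"older functions at the rate $1/\log n$, whereas the soft criterion attains the polynomial minimax rate.
\end{abstract}

\section{Introduction}

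In semi-supervised learning one observes inputs $X_1,\dots,X_N$, where $N=n+m$, and responses $Y_1,\dots,Y_n$ for only the first $n$ of them. Graph-based methods join the inputs by similarities $w_{ij}=w_{ji}\ge0$ and look for scores $\mathbf f=(f_1,\dots,f_N)^T$ with small energy
\[
\mathbf f^T\mathbf L\mathbf f=\frac12\sum_{i,j}w_{ij}(f_i-f_j)^2,
\]
where $\mathbf L$ is the graph Laplacian. Reference \cite{zgl} introduced the \emph{hard criterion}
\begin{align}\label{hard}
\min_{\mathbf f}\ \mathbf f^T\mathbf L\mathbf f\quad\text{subject to } f_i=Y_i,\ i\le n .
\end{align}
Its relaxation \cite{dbl} is the \emph{soft criterion}
\begin{align}\label{soft}
\min_{\mathbf f}\ \sum_{i=1}^n(Y_i-f_i)^2+\lambda\,\mathbf f^T\mathbf L\mathbf f .
\end{align}
We read $\lambda=0$ as the hard criterion.

Reference \cite{dzw} showed that the hard criterion can recover $q(x)=\E[Y\mid X=x]$ although it interpolates noise. The result is for kernel weights of bandwidth $h$ in dimension $d$, and requires $m=o(nh^d)$. In the experiments of \cite{dzw} the value $\lambda=0$ was always the best, and the authors recommended it as a way to avoid tuning. They left open the theoretical comparison of the two criteria when $m$ grows faster than $n$, which is the case that motivates semi-supervised learning.

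The literature on large $m$ centers on a different difficulty. Reference \cite{nsz} observed that for $d\ge2$, fixed $n$ and $m\to\infty$, the solution becomes constant except for spikes at the labeled points. Reference \cite{cst} located the onset of this degeneracy at $n/N\approx h^2$ for noiseless labels, and raised the noisy case as a question. The standard aim has since been to make the solution attain its labels continuously. References \cite{zb,dsst} used powers of the Laplacian, References \cite{ea,st} studied $\ell_p$ energies, and Reference \cite{cs} reweighted the graph near the labels.

Interpolation of noise has also been studied in supervised learning. Reference \cite{dgk} found a consistent interpolating smoother without a bandwidth, and Reference \cite{brt} found minimax optimal interpolating smoothers. These are not defined by minimizing a fixed energy. For minimum-norm interpolation, References \cite{rz,bu} proved inconsistency for Laplace and certain Sobolev kernels, and Reference \cite{lzl} excluded polynomial rates under spectral assumptions. Reference \cite{haas} restored nearly optimal rates by adding to the kernel a spike tuned to $n$. References \cite{bllt,bs} showed how a slowly decaying spectrum acts as a ridge penalty, under assumptions on the features.

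The negative results above concern particular families of graphs or kernels. They leave open whether some other graph would make the hard criterion both free of spikes and statistically efficient. We show that no graph built from the inputs alone does so, and we determine exactly which rates can be achieved. Consistency is possible for every distribution and every $m$. A nonincreasing rate $v_n$ above the minimax rate is possible without spikes \textit{if and only if $\sum_n v_n/n=\infty$}. The soft criterion has no such restriction.

For the lower bound we reveal further labels one at a time and follow the influence of the first one. The expansion is of Newton type (compare \cite{ms}), and exchangeability bounds each of its terms by a variance. For the upper bound we use a tree of resistors. Trees have been used in semi-supervised learning before \cite{kemp,gnc}. Our barely summable resistances are the analogue of the barely summable eigenvalues in \cite{bllt}.

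Section \ref{sec:main} states the results. Section \ref{sec:toy} illustrates them on two elementary graphs, and Section \ref{sec:proof} proves the two theorems.

\section{MAIN RESULTS}\label{sec:main}

Let $(X_i,Y_i)$, $i\le N$, be independent copies of a pair $(X,Y)$ with values in $[0,1]^d\times[0,1]$. Unbounded inputs can first be mapped into the cube coordinatewise.

A \emph{rule} constructs, for each $N$, an $N\times N$ matrix $\mathbf Q$ as a measurable function of the $N$ inputs. It sees neither $n$ nor the responses. We require only that all principal submatrices of $\mathbf Q$ of order less than $N$ be invertible. Once $\mathbf Q$ is built, the sample and the matrix are reindexed by an independent uniform permutation, and the first $n$ responses are revealed. For a rule that treats the inputs symmetrically, the reindexing changes nothing. The hard criterion is the system
\begin{align}\label{system}
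\hat f_i=Y_i\ \ (i\le n),\qquad (\mathbf Q\hat{\mathbf f})_i=0\ \ (i>n).
\end{align}

A \emph{Laplacian rule} takes $\mathbf Q=\mathbf L$ for a connected graph, and then Eq. \eqref{system} gives the solution of Eq. \eqref{hard}. Bandwidths and numbers of neighbors may depend on $N$ and on the inputs in any way. Other rules include normalized Laplacians, positive powers of $\mathbf L$, and Laplacians of strongly connected directed graphs.

We measure the error on the unlabeled data by
\begin{align*}
\Risk_{n,m}(\lambda)&=\E\big(\hat f_{n+1}-q(X_{n+1})\big)^2,\\
\Risk_n&=\limsup_{m\to\infty}\Risk_{n,m}(0).
\end{align*}

The solution of Eq. \eqref{system} is linear in the responses. Let $\phi_n(z)$ be the coefficient of $Y_1$ in $\hat f_z$, so that $\phi_n(1)=1$. A rule is \emph{spike-free} for a given input distribution if, for every $n$ and $\epsilon>0$,
\[
\lim_{\delta\to0}\limsup_{m\to\infty}\Prob\Big(\max_{\|X_z-X_1\|\le\delta}|\phi_n(z)-1|>\epsilon\Big)=0 .
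\]
This is the requirement that a label be attained continuously when unlabeled data are unlimited.

We also use a graded version. Partition $[0,1]^d$ into $p^d$ equal cubes, and let $Z$ be a uniformly chosen index of a sample point in the cube of $X_1$. The \emph{local influence} of a label is
\[
\gamma_n=\sup_{p\ge1}\ \limsup_{m\to\infty}\ \E\min\{1,|\phi_n(Z)|\}.
\]
A spike-free rule has $\gamma_n=1$ for all $n$. A small $\gamma_n$ means that a label has little effect even on the inputs around it.

\begin{thm}\label{lower}
Suppose that $\mathrm{Var}(Y\mid X)\ge\sigma^2>0$ almost surely. For every rule, every input distribution and every $n$,
\begin{align}\label{law}
\gamma_n\le\frac{2}{\sigma^2}\sum_{k\ge n}\frac{\Risk_k}{k}.
\end{align}
For Laplacian rules the factor $2$ can be omitted. If the rule is spike-free, or merely $\limsup_n\gamma_n>0$, then
\begin{align}\label{diverge}
\sum_{k\ge n}\frac{\Risk_k}{k}=\infty\quad\text{for every }n .
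\end{align}
\end{thm}

By Eq. \eqref{diverge}, for each $\epsilon>0$ there are infinitely many $n$ with $\Risk_n\ge(\log n)^{-1-\epsilon}$. This holds for each individual distribution, even when $q$ is constant. Read in the other direction, Eq. \eqref{law} says that a rate $\Risk_n=O(n^{-a})$ forces $\gamma_n=O(n^{-a})$.

We next state the converse. Fix $0<\alpha\le\min\{1,d/2\}$ and $\Lambda>0$. Let $\mathcal H$ be the class of distributions for which
\[
|q(x)-q(x')|\le\Lambda\|x-x'\|^\alpha ,
\]
with no condition on the distribution of $X$. Write $e_n=n^{-2\alpha/(2\alpha+d)}$.

\begin{thm}\label{upper}
For every positive nonincreasing sequence $(v_n)$ there is an explicit Laplacian rule with the following properties.
\begin{itemize}
\item[(i)] For every distribution of $(X,Y)$,
\[
\lim_{n\to\infty}\ \sup_{m\ge1}\ \Risk_{n,m}(0)=0 .
\]
\item[(ii)] There are numbers $\lambda_n>0$ such that, for every distribution in $\mathcal H$, all $n\ge2$ and all $m\ge1$,
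\begin{align*}
\Risk_{n,m}(0)&\le C\big(\min\{v_n,1/\log n\}+e_n\big),\\
\Risk_{n,m}(\lambda_n)&\le Ce_n .
\end{align*}
The constant $C$ depends only on $\alpha,\Lambda,d$.
\item[(iii)] If $\sum_n v_n/n=\infty$, the rule is spike-free whenever $X$ has a density.
\end{itemize}
For $v_n\equiv1$ the rule depends on neither $\alpha$ nor $\Lambda$.
\end{thm}

Thus the growth of $m$ is not in itself an obstacle to consistency. For $v_n\equiv1$ the hard criterion has no bandwidth, number of neighbors or penalty to choose. It is nevertheless spike-free in every dimension and consistent for every distribution.

Call a positive nonincreasing sequence $(v_n)$ \emph{attainable} by a criterion if some rule, spike-free for every input density, satisfies
\[
\limsup_{m\to\infty}\ \sup_{\mathcal H}\ \Risk_{n,m}=O(v_n).
\]
For the soft criterion we use Laplacian rules and let $\lambda$ depend on $n$.

\begin{cor}\label{exact}
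The sequence $(v_n)$ is attainable by the soft criterion if and only if $e_n=O(v_n)$. It is attainable by the hard criterion if and only if
\[
e_n=O(v_n)\quad\text{and}\quad\sum_n\frac{v_n}{n}=\infty .
\]
\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{upper}; for the soft criterion use the rule given by the constant sequence $1$. With uniform inputs and binary responses, every estimator based on $n$ pairs has worst-case integrated squared error at least $ce_n$ over the H\"older class, for some $c>0$ \cite{stone82}. Further uniform inputs can be simulated, so this bound holds for every $m$. Finally, apply Theorem \ref{lower} with $X$ uniform and $Y$ an independent fair coin.
\end{proof}

For example, $1/(\log n\log\log n)$ is attainable by the hard criterion, and $1/(\log n\,(\log\log n)^2)$ is not.

The advantage of the soft criterion is not special to our graph. To show this, we recall the electrical description of the criteria \cite{zgl,lp}. Regard $w_{ij}$ as conductances, and join each labeled vertex $i$ by a resistance $\lambda$ to a terminal $i^*$ held at potential $Y_i$. For $\lambda=0$, identify $i^*$ with $i$. The scores are the resulting potentials. The following is a version of the leave-one-out bound of \cite{jz}, included for comparison.

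\begin{prop}\label{softprop}
For a Laplacian rule, let $\bar r$ be the average effective resistance between distinct vertices, and let $\mathbf q=(q(X_i))_{i\le N}$. Then
\[
\Risk_{n,m}(\bar r\sqrt n)\le\frac{4+\E[\bar r\,\mathbf q^T\mathbf L\mathbf q]}{\sqrt n}.
\]
\end{prop}

\begin{proof}
Let $\lambda=\bar r\sqrt n$. Let $\mathbf g$ solve Eq. \eqref{soft} with the $n+1$ responses $Y_1,\dots,Y_{n+1}$, and let $\tilde g_i$ be the score of $i$ when $Y_i$ is omitted. Replacing $Y_i$ by $\tilde g_i$ is equivalent to omitting it. Hence
\[
Y_i-g_i=(1-H_i)(Y_i-\tilde g_i),
\]
where $H_i$ is the coefficient of $Y_i$ in $g_i$. By the series law $H_i=\rho_i/(\lambda+\rho_i)$, where $\rho_i$ is the resistance from $i$ to the other $n$ terminals. Averaging the unit current flows to these terminals shows that $\rho_i$ is at most $\lambda/n$ plus the average resistance from $i$ to the other $n$ labeled vertices. Therefore $\E H_i\le n^{-1}+n^{-1/2}$.

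Since $|Y_i-\tilde g_i|\le1$ and $\mathbf g$ is a minimizer,
\begin{align*}
\sum_{i\le n+1}(Y_i-\tilde g_i)^2\le{}&\sum_{i\le n+1}(Y_i-q(X_i))^2\\
&+\lambda\,\mathbf q^T\mathbf L\mathbf q+2\sum_{i\le n+1}H_i .
\end{align*}
Take expectations and divide by $n+1$. By exchangeability the left side becomes $\E(Y-q(X))^2+\Risk_{n,m}(\lambda)$.
\end{proof}

So on \textit{every} spike-free graph on which the normalized energy $\E[\bar r\,\mathbf q^T\mathbf L\mathbf q]$ stays bounded, the soft criterion has error $O(n^{-1/2})$, while the hard criterion obeys Eq. \eqref{diverge} under noise.

Theorem \ref{lower} also has a consequence for supervised learning, which needs no assumption on eigenvalues or eigenfunctions.

\begin{cor}\label{kernel}
Let $\mathcal K$ be any continuous, strictly positive definite kernel. Suppose that $X$ has no atoms and $\mathrm{Var}(Y\mid X)\ge\sigma^2>0$. Then the expected squared error $\Risk_n$ of the minimum-norm interpolant of $n$ observations satisfies Eq. \eqref{diverge}.
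\end{cor}

\begin{proof}
Take $\mathbf Q=[\mathcal K(X_i,X_j)]^{-1}$. The values of the interpolant $\sum_{i\le n}c_i\mathcal K(\cdot,X_i)$ solve Eq. \eqref{system} for every $m$. The coefficient of $Y_1$ is a continuous function that is determined by $X_1,\dots,X_n$ and equals $1$ at $X_1$. Hence the rule is spike-free.
\end{proof}

\begin{remark}
Both the absence of spikes and the independence of the graph from $n$ are needed for Eq. \eqref{diverge}. With $v_n=e_n$, Theorem \ref{upper} makes the hard criterion minimax optimal, at the cost of spikes. In that graph every point lies behind a resistance that does not vanish as $N\to\infty$, and this resistance acts as a positive $\lambda$. With the constant sequence $v_n\equiv e_{n_0}$, the theorem gives a spike-free graph that is optimal at one prescribed sample size $n_0$, in the spirit of \cite{haas}. In both cases the tuning has been moved into the graph.
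\end{remark}

\section{TWO TOY EXAMPLES}\label{sec:toy}

First let $w_{ij}\equiv1$, as in the example of \cite{dzw}. Every unlabeled score is the mean of the responses, so $\gamma_n=1/n$. If $q$ is constant and the noise variance is $\sigma^2$, then $\Risk_n=\sigma^2/n$. The Laplacian form of Eq. \eqref{law} reads
\[
\frac1n\le\sum_{k\ge n}\frac1{k^2}.
\]
The ratio of the two sides tends to $1$, so the constant is optimal. This graph averages the noise as well as possible, but it cannot learn a nonconstant $q$.

Now let $X$ be uniform on $[0,1]$ and join consecutive inputs by unit weights. The hard criterion interpolates linearly in rank and is spike-free. Each score is a convex combination of at most two responses, so $\Risk_n\ge\sigma^2/2$. On the other hand $\bar r=(N+1)/3$, and each spacing has second moment $2/((N+1)(N+2))$. If $q$ is $\Lambda$-Lipschitz, Proposition \ref{softprop} therefore bounds the error of the soft criterion by $(4+\Lambda^2)/\sqrt n$.

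Informally, each doubling of $n$ removes a part of the local influence of a label, and that part is bounded by a multiple of the current variance. On a spike-free graph these parts must add up to the whole, wherever one starts. The path has a variance of order $1$ at each doubling. The tree constructed below has a variance of order $1/j$ at the $j$th doubling, which tends to zero and still has an infinite sum.

\section{PROOF OF THE MAIN THEOREMS}\label{sec:proof}

\subsection{Proof of Theorem \ref{lower}}

For $S\subset\{1,\dots,N\}$ and $i\in S$, let $u_i^S$ be the unique vector that equals $1$ at $i$, vanishes on $S\setminus\{i\}$, and satisfies $\mathbf Qu_i^S=0$ outside $S$. For $j\notin S$,
\begin{align}\label{update}
u_i^S=u_i^{S\cup\{j\}}+u_i^S(j)\,u_j^{S\cup\{j\}},
\end{align}
because the two sides agree on $S\cup\{j\}$ and solve the same equations elsewhere.

Write $[k]=\{1,\dots,k\}$, so that $\phi_k=u_1^{[k]}$. For $k<N$ put
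\[
V_{k,N}=\E\sum_{i\le k}u_i^{[k]}(k+1)^2 .
\]
Given the inputs and the permutation, the responses are independent with variances at least $\sigma^2$. Hence
\begin{align}\label{var}
\sigma^2V_{k,N}\le\Risk_{k,N-k}(0).
\end{align}

Define the vector $a_k=u_{k+1}^{\{2,\dots,k+1\}}$ and the number $b_k=\phi_k(k+1)$. Both $a_k(1)$ and $b_k$ are coefficients of one of $k$ labels in the score of an unlabeled point. By exchangeability,
\begin{align}\label{exch}
\E\,a_k(1)^2=\E\,b_k^2=V_{k,N}/k .
\end{align}
Two applications of Eq. \eqref{update} give
\begin{align*}
\phi_k&=\phi_{k+1}+b_k\,u_{k+1}^{[k+1]},\\
a_k&=u_{k+1}^{[k+1]}+a_k(1)\,\phi_{k+1}.
\end{align*}
Eliminating $u_{k+1}^{[k+1]}$, we obtain
\[
\phi_k=b_k\,a_k+\big(1-b_ka_k(1)\big)\phi_{k+1}.
\]
For $n<M<N$, iteration yields
\begin{align}\label{newton}
\phi_n(Z)=\sum_{k=n}^{M-1}\pi_k\,b_k\,a_k(Z)+\pi_M\,\phi_M(Z),
\end{align}
where $\pi_k=\prod_{l=n}^{k-1}(1-b_la_l(1))$. Set
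\[
\Theta=\sum_{k=n}^{M-1}|b_ka_k(1)|,\qquad
\Theta'=\sum_{k=n}^{M-1}|b_ka_k(Z)| .
\]
Then $|\pi_k|\le e^\Theta$. For $x\ge0$, the number $y=\min\{1,e^\Theta x\}$ satisfies $y-x\le y(1-e^{-\Theta})\le\Theta$. Thus Eq. \eqref{newton} implies
\begin{align}\label{pathwise}
\min\{1,|\phi_n(Z)|\}\le\Theta+\Theta'+|\phi_M(Z)| .
\end{align}
For a Laplacian rule all $u_i^S$ take values in $[0,1]$. Then $0\le\pi_k\le1$, and $\Theta$ can be omitted from Eq. \eqref{pathwise}.

The index $Z$ depends on the first labeled point, but $a_k$ does not use that point as a label. This allows us to bound $\Theta'$. Condition on the sample and on $\mathbf Q$ before the reindexing. Let $B(z)$ be the set of sample points in the cube of a point $z$. Let $P_k=(N-k-1)!/N!$ be the probability that $k+1$ prescribed points receive the indices $1,\dots,k+1$ in a prescribed order.

Fix distinct points $z,y_2,\dots,y_{k+1}$. The probability that $Z$ selects $z$ and that $y_2,\dots,y_{k+1}$ receive the indices $2,\dots,k+1$ is
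\[
\sum_{x\in B(z)\setminus\{y_2,\dots,y_{k+1}\}}\frac{P_k}{|B(z)|}\le P_k ,
\]
where $x$ runs over the possible points of index $1$. For $k<M$ it follows that
\[
\E[a_k(Z)^2;\,Z>M]\le\E\,a_k(1)^2 .
\]
By Eq. \eqref{exch} and the Cauchy--Schwarz inequality, both $\E\Theta$ and $\E[\Theta';Z>M]$ are at most $\sum_{k=n}^{M-1}V_{k,N}/k$.

Let $B$ be the set of indices in the cube of $X_1$. There are $p^d$ cubes, so $\E|B|^{-1}\le p^d/N$. Consequently $\Prob(Z\le M)\le p^dM/N$, and
\begin{align*}
\E[|\phi_M(Z)|;Z>M]
&\le\E\Big(\frac1{|B|}\sum_{z>M}\phi_M(z)^2\Big)^{1/2}\\
&\le\big(p^d\,V_{M,N}/M\big)^{1/2}.
\end{align*}
We have proved the finite-sample inequality
\begin{align}
\E\min\{1,|\phi_n(Z)|\}\le{}&2\sum_{k=n}^{M-1}\frac{V_{k,N}}k+\frac{p^dM}N\nonumber\\
&+\Big(\frac{p^d\,V_{M,N}}M\Big)^{1/2},\label{finite}
\end{align}
without the factor $2$ for Laplacian rules.

We may assume that the series in Eq. \eqref{law} converges, so that $\Risk_M/M\to0$. Insert Eq. \eqref{var} into Eq. \eqref{finite}. Let $N\to\infty$, then let $M\to\infty$, and take the supremum over $p$. This gives Eq. \eqref{law}. If one tail of the series were finite, the tails would tend to zero and so would $\gamma_n$. This proves Eq. \eqref{diverge}. \hfill$\square$

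\subsection{The Graph of Theorem \ref{upper}}

Put $\beta=2\alpha/d\in(0,1]$, so that $e_n=n^{-\beta/(1+\beta)}$. Set $\tau_0=1$ and, for $j\ge1$,
\begin{align*}
t_j&=\min\{1/j,\ v_{8^j}+2^{-\beta j}\},\\
\tau_j&=\tau_{j-1}/(1+t_j),\qquad r_j=\tau_{j-1}-\tau_j=t_j\tau_j .
\end{align*}
All three sequences are positive and nonincreasing. Moreover,
\begin{align}\label{tbounds}
c_\beta2^{-\beta j}\le t_j\le1/j
\end{align}
for a constant $c_\beta>0$ depending only on $\beta$. When $v_n\equiv1$ we have $\tau_j=1/(j+1)$ and $r_j=1/(j(j+1))$.

The Peano curve is a surjection $\Gamma:[0,1]\to[0,1]^d$ with $\|\Gamma(x)-\Gamma(y)\|\le C_d|x-y|^{1/d}$, under which Lebesgue-almost every point has exactly one preimage (see \cite{milne}). Let $\psi(x)=\min\Gamma^{-1}(x)$. This map is injective. By compactness it is lower semicontinuous, and it is continuous at every point with one preimage.

Sort the inputs by $\psi$, breaking ties by their original order, and give them the positions $0,1/N,\dots,(N-1)/N$. A \emph{cell of level $j$} is a nonempty set consisting of all points with positions in an interval $[a2^{-j},(a+1)2^{-j})$, where $a$ is an integer. Such an interval in $[0,1)$ contains $\lfloor N2^{-j}\rfloor$ or $\lceil N2^{-j}\rceil$ positions. At level $D=\lceil\log_2N\rceil$ the cells are singletons.

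Form a tree whose nodes are the cells of levels $0,\dots,D$ and the $N$ points. Join each cell of level $j\ge1$ to its parent by a resistance $r_j$. Join each point to its cell of level $D$ by a resistance $\tau_D$. The path from a point to its cell of level $j$ then has resistance $\tau_j$.

Minimize the energy of this tree over the values at the cells. The result is $\mathbf f^T\mathbf L\mathbf f$ for a connected graph on the $N$ points with nonnegative weights. Indeed, eliminating a node with incident conductances $c_i$ adds the conductance $c_ic_j/\sum_lc_l$ between its neighbors $i$ and $j$. This graph is our rule. Both criteria can be solved on the tree in $O(N)$ arithmetic operations after sorting, and we work on the tree from now on.

For distinct points $i,i'$, let $\nu(i,i')$ be the largest level at which they share a cell. Given the sample and the point that receives index $i$, the point that receives index $i'$ is uniform among the other $N-1$. Under this conditioning,
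\begin{align}\label{pair}
\Prob\big(\nu(i,i')\ge j\big)\le\frac{N2^{-j}}{N-1}\le2^{1-j}.
\end{align}

\subsection{The Coefficients of the Responses}

For $\lambda\ge0$ write $\hat f_z=\sum_{i\le n}u_i(z)Y_i$. Here $u_i$ is the potential when $i^*$ is held at $1$ and the other terminals at $0$. Thus $u_i\ge0$ and $\sum_iu_i=1$.

For an integer $\ell$ to be chosen later, put
\[
s=n2^{-\ell},\qquad\varrho=(\tau_\ell+\lambda)/s .
\]
We assume that $n\ge2$ and that, for some $A\ge1$,
\begin{equation}\label{cond}
\begin{gathered}
\ell\ge\tfrac13\log_2n,\qquad s\ge32\log n,\\
r_{\ell+1}\le A\varrho,\qquad\varrho\le Ar_\ell .
\end{gathered}
\end{equation}
In the next two lemmas, constants depend only on $A$ and $d$. Define
\[
\kappa(j)=\begin{cases}1+j-\ell,&j\ge\ell,\\3^{\,j-\ell},&j<\ell .\end{cases}
\]

\begin{lem}\label{weights}
Under Eq. \eqref{cond} there is an event $G$, determined by the positions of the labeled points, such that $\Prob(G^c)\le4/n$ and the following holds on $G$. Every cell of level $\ell$ contains at most $4s$ labeled points, and
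\[
u_i(z)\le\frac Cs\,\kappa\big(\nu(i,z)\big)\qquad(i\le n<z).
\]
\end{lem}

\begin{proof}
Let $J=\lceil3\log_2n\rceil$. Let $G$ be the event that
\begin{itemize}
\item[(a)] each cell of level $\ell$ has between $s/4$ and $4s$ labeled points;
\item[(b)] $\sum_{i'\le n,\,i'\ne i}(\nu(i,i')-\ell)_+\le22s$ for each $i\le n$;
\item[(c)] $\nu(i,i')<J$ for all distinct $i,i'\le n$.
\end{itemize}
The exponential moments of a sum sampled without replacement are at most those of the same sum sampled with replacement \cite[Theorem 4]{hoef}. We may therefore use Chernoff bounds.

Since $2^\ell\le N$, all $2^\ell$ intervals of level $\ell$ are occupied, and each count in (a) has mean in $[s/2,2s]$. Hence (a) fails with probability at most $2^{\ell+1}e^{-s/16}\le2/n$. By Eq. \eqref{pair}, a summand $\xi$ in (b) satisfies
\[
\E e^{\xi/2}\le1+\sum_{k\ge1}e^{k/2}2^{1-\ell-k}\le1+10\cdot2^{-\ell}.
\]
Hence (b) fails with probability at most $ne^{10s-11s}\le1/n$. Finally, (c) fails with probability at most $n^22^{-J}\le1/n$. Assume from now on that $G$ holds.

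\emph{Resistances.} We use Thomson's principle, by which the energy of any unit flow bounds the effective resistance \cite{lp}. Let $I$ be a cell of level $\ell$, and let $S$ be a set of at least $s/8$ labeled points in $I$. Send a flow $1/|S|$ from $I$ to the terminal of each point of $S$. Each path has resistance $\tau_\ell+\lambda$. The paths to $i\ne i'$ share a resistance of at most $(\nu(i,i')-\ell)r_{\ell+1}$. By (b), the energy is at most
\begin{align}\label{res1}
\frac{\tau_\ell+\lambda+22s\,r_{\ell+1}}{|S|}\le C_1\varrho,
\end{align}
where $C_1=8(1+22A)$.

For a cell $I$ of level $j$ with $1\le j\le\ell$, let $\rho(I)$ be the resistance from $I$ to the terminals below it, within its subtree. Split a unit flow equally at each node down to level $\ell$, and continue with the flows just constructed. This gives
\begin{align}
\rho(I)&\le\sum_{k=1}^{\ell-j}2^{-k}r_{j+k}+2^{j-\ell}C_1\varrho\nonumber\\
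&\le(1+\epsilon_j)\,r_j,\qquad\epsilon_j=AC_12^{j-\ell}.\label{res2}
\end{align}

\emph{Nearby points.} Fix $i\le n$, write $u=u_i$, and let $I_j$ be the cell of level $j$ containing $i$. Let $\nu_i=\max_{i'\le n,\,i'\ne i}\nu(i,i')$. No other terminal branches off the path from $i^*$ to $I_{\nu_i}$ before its end. The whole current $\mathcal I$ leaving $i^*$ therefore follows this path, and
\begin{align}\label{current}
\mathcal I\le1/(\tau_{\nu_i}+\lambda).
\end{align}
By Eq. \eqref{tbounds}, $\tau_\ell/\tau_J\le(J+1)/(\ell+1)\le9$. Together with (c), this gives $\mathcal I\le9/(s\varrho)$.

Let $\mathcal G$ be the Green function of the network grounded at the terminals other than $i^*$. By symmetry and the maximum principle,
\[
u(I)=\mathcal I\,\mathcal G(I,i^*)\le\mathcal I\,\mathcal G(I,I),
\]
and $\mathcal G(I,I)$ is the resistance from $I$ to those terminals. The cell $I_\ell$ contains at least $s/4-1\ge s/8$ labeled points other than $i$. For $j\ge\ell$, Eq. \eqref{res1} now gives
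\begin{align}\label{near}
u(I_j)\le\mathcal I\big((j-\ell)r_{\ell+1}+C_1\varrho\big)\le\frac Cs\kappa(j).
\end{align}
If $\nu(i,z)=j$, the branch below $I_j$ that contains $z$ has only grounded terminals. Hence $u(z)\le u(I_j)$. This proves the lemma when $\nu(i,z)\ge\ell$.

\emph{Distant points.} Let $1\le j\le\ell$, and let $I'$ be the sibling of $I_j$. The current from $I_{j-1}$ to its parent, if it has one, is nonnegative, since all terminals in that direction are grounded. Kirchhoff's law at $I_{j-1}$ gives
\[
\frac{u(I_j)-u(I_{j-1})}{r_j}\ge\frac{u(I_{j-1})}{r_j+\rho(I')}.
\]
By Eq. \eqref{res2},
\[
u(I_{j-1})\le\frac{2+\epsilon_j}{3+\epsilon_j}\,u(I_j)\le\frac23(1+\epsilon_j)\,u(I_j).
\]
If a cell $I$ of level $j$ does not contain $i$, and $I^-$ is its parent, the series law gives
\[
u(I)=\frac{\rho(I)}{r_j+\rho(I)}\,u(I^-)\le\frac12(1+\epsilon_j)\,u(I^-).
\]
Suppose that $\nu(i,z)=\ell-k$ with $k\ge1$. We reach the cell of level $\ell$ containing $z$ from $I_\ell$ by $k$ steps up and $k$ steps down. Below that cell the potential is no larger. Therefore
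\[
u(z)\le3^{-k}\,u(I_\ell)\prod_{j\le\ell}(1+\epsilon_j)^2\le\frac Cs\,3^{-k},
\]
by Eq. \eqref{near} and $\sum_{j\le\ell}\epsilon_j\le2AC_1$.
\end{proof}

The next lemma turns this estimate into a risk bound. The approximation of $q$ by a smoother function follows Stone's method \cite{stone77}.

\begin{lem}\label{risk}
Assume Eq. \eqref{cond}. For every distribution of $(X,Y)$, every $m\ge1$ and every $\alpha$-H\"older function $g$ with constant $\Lambda_g$,
\[
\Risk_{n,m}(\lambda)\le C\Big(\frac1s+\Lambda_g^2\,2^{-\beta\ell}+\E(q-g)^2(X)\Big).
\]
\end{lem}

\begin{proof}
Let $z=n+1$. The squared error is at most $1$, so $G^c$ contributes at most $4/n\le4/s$. By Eq. \eqref{pair}, the conditional first and second moments of $\kappa(\nu(i,z))$ are at most
\[
\sum_{j\ge0}2^{1-j}\big(\kappa(j)+\kappa(j)^2\big)\le C2^{-\ell}=Cs/n .
\]
Lemma \ref{weights} thus gives, for every measurable $\zeta\ge0$,
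\begin{align}
\E\Big[\sum_{i\le n}u_i(z)^2;\,G\Big]&\le C/s,\label{v}\\
\E\Big[\sum_{i\le n}u_i(z)\zeta(X_i);\,G\Big]&\le C\,\E\zeta(X).\label{stone}
\end{align}
Decompose the error as
\begin{align*}
\hat f_z-q(X_z)={}&\sum_iu_i(z)\big(Y_i-q(X_i)\big)\\
&+\sum_iu_i(z)(q-g)(X_i)+(g-q)(X_z)\\
&+\sum_iu_i(z)\big(g(X_i)-g(X_z)\big).
\end{align*}
On $G$, the first line has second moment at most $C/s$, by conditional independence and Eq. \eqref{v}. The second line has second moment at most $C\,\E(q-g)^2(X)$, by Jensen's inequality and Eq. \eqref{stone}.

For the third line, let $\omega_j$ be the oscillation of $g$ over the cell of level $j\le\ell$ containing $z$. For a cell $I$ of this level, let $\Delta_I$ be the difference between the largest and smallest values of $\psi$ on $I$. The cells are consecutive blocks in the sorted order, so $\sum_I\Delta_I\le1$. Each has diameter at most $C_d\Delta_I^{1/d}$ and holds a fraction at most $2^{1-j}$ of the points. Since $\beta\le1$, concavity gives
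\[
\E\,\omega_j^2\le C\Lambda_g^2\,\E\Big[2^{-j}\sum_I\Delta_I^{\beta}\Big]\le C\Lambda_g^2\,2^{-\beta j}.
\]
The labels with $\nu(i,z)\ge\ell$ have total coefficient at most $1$. On $G$, at most $4s2^k$ labels have $\nu(i,z)=\ell-k$, and their total coefficient is at most $C(2/3)^k$. The third line is therefore bounded in absolute value by $C\sum_{k=0}^{\ell}(2/3)^k\omega_{\ell-k}$. By Minkowski's inequality, its $L^2$ norm on $G$ is at most
\[
C\Lambda_g2^{-\beta\ell/2}\sum_{k\ge0}\big(2\sqrt2/3\big)^k .
\]
The series converges, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\emph{The hard criterion.} It suffices to treat $n$ above a threshold depending only on $\beta$, since smaller $n$ are covered by enlarging $C$. Let $\lambda=0$, and let $\ell$ be the largest integer with $n2^{-\ell}t_\ell\ge96$. Then
\[
s\,t_\ell\ge96,\qquad s\,t_{\ell+1}<192 .
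\]
The second inequality and Eq. \eqref{tbounds} give $2^{(1+\beta)(\ell+1)}>c_\beta n/96$. Hence $2^{-\beta\ell}\le Ce_n$, and $\ell\ge\frac13\log_2n$ for large $n$. The first inequality gives $s\ge96\ell\ge32\log n$. Also $r_{\ell+1}\le t_{\ell+1}\tau_\ell\le192\varrho$ and $\varrho\le t_\ell\tau_\ell=r_\ell$. Thus Eq. \eqref{cond} holds with $A=192$.

Since $8^\ell\ge n$ and $(v_n)$ is nonincreasing,
\[
1/s\le t_\ell\le\min\{3/\log_2n,\ v_n+Ce_n\}.
\]
Lemma \ref{risk} with $g=q$ proves the first bound in (ii).

For an arbitrary distribution and any Lipschitz $g$ on the cube, the same lemma gives
\[
\limsup_{n\to\infty}\ \sup_{m\ge1}\Risk_{n,m}(0)\le C\,\E(q-g)^2(X).
\]
Lipschitz functions are dense in $L^2$ of every probability measure on the cube. This proves (i).

\emph{The soft criterion.} Take
\[
\ell=\Big\lfloor\frac{\log_2n}{1+\beta}\Big\rfloor,\qquad\lambda_n=s\,r_\ell .
\]
Then $1/s\le e_n\le2^{-\beta\ell}\le2e_n$, and Eq. \eqref{tbounds} gives $st_\ell\ge c_\beta$. Consequently
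\[
r_\ell\le\varrho=r_\ell+\tau_\ell/s\le(1+1/c_\beta)\,r_\ell .
\]
So Eq. \eqref{cond} holds for large $n$ with $A=1+1/c_\beta$. Lemma \ref{risk} proves the second bound in (ii).

\emph{Absence of spikes.} Suppose that $\sum_nv_n/n=\infty$. By monotonicity, $\sum_jv_{8^j}=\infty$. If $t_j\ge v_{8^j}$ for all large $j$, then $\sum_jt_j=\infty$. Otherwise $jt_j=1$ infinitely often, and the series again diverges because its terms are nonincreasing. In both cases $\tau_j\to0$.

For $n=1$ we have $\phi_1\equiv1$. Fix $n\ge2$ and $\epsilon,\eta>0$. Choose integers $K'>K$ such that $2n2^{-K}\le\eta$ and $\tau_{K'}\le\epsilon\tau_K$. By Eq. \eqref{pair}, $\nu_1<K$ with probability at least $1-\eta$. On this event, a point $z$ with $\nu(1,z)\ge K'$ lies on a branch that carries no current. Eq. \eqref{current} was derived without using $G$ or Eq. \eqref{cond}, and it gives
\[
0\le1-\phi_n(z)=\mathcal I\,\tau_{\nu(1,z)}\le\tau_{K'}/\tau_K\le\epsilon .
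\]

It remains to see that the inputs near $X_1$ share its cell of level $K'$. Since $X$ has a density and $\psi$ is injective, $\psi(X)$ has a continuous distribution function $F$. By the Glivenko--Cantelli theorem, the largest difference between the position of a point $i$ and $F(\psi(X_i))$ tends to zero in probability as $N\to\infty$. The variable $F(\psi(X_1))$ is uniform, so it almost surely lies in the interior of an interval of level $K'$. Moreover, $F\circ\psi$ is almost surely continuous at $X_1$.

Hence the probability that some $z$ with $\|X_z-X_1\|\le\delta$ lies outside this cell tends to zero when first $m\to\infty$ and then $\delta\to0$. As $\eta$ was arbitrary, (iii) follows. \hfill$\square$

\section{SUMMARY}

We compared the hard and soft criteria when unlabeled data are abundant and the graph is built from the inputs alone. The hard criterion can be consistent for every distribution with any amount of unlabeled data, without tuning and, for inputs with a density, without spikes. Its attainable rates are exactly those that respect the minimax bound and satisfy $\sum_nv_n/n=\infty$. The soft criterion reaches the minimax rate on the same graphs. Under noise, the spikes are therefore necessary for the hard criterion to learn at a polynomial rate. If the graph is designed to remove them, a positive $\lambda$ has to take their place.

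Two questions remain. Our lower bound uses linearity in the responses, and we do not know its analogue for $\ell_p$ energies on arbitrary graphs. It also concerns squared error. The corresponding price in misclassification error or AUC, especially under margin conditions, may be much smaller.

\end{document}
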